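# Irreversible loss of magnetization along the typical trajectories of short-range rotor chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Considering Hamiltonian chains of classical rotors with exponentially decaying couplings, we show that the typical trajectory loses its magnetization. If the initial momenta contain independent Gaussian noise of any positive variance, the mean magnetization decays exponentially in time, uniformly in the system size and arbitrarily far from equilibrium. It also decays, possibly more slowly, if the noise has a Lipschitz density of bounded support. The proof combines Galilean invariance with the finite speed of perturbations and assumes neither chaos nor weak nonlinearity. In the canonical ensemble, the autocorrelation of a rotor decays exponentially in one dimension, and its time-averaged square decays at least as a power law in two dimensions. For the nearest-neighbor chain we derive its exact low-temperature scaling form. We do not prove decay for power-law couplings or for box-shaped momentum distributions.

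## 1 Introduction

Macroscopic relaxation is reproducible, and it is irreversible. The first property is explained by *dynamical typicality*: most initial states of a suitable ensemble produce nearly the same macroscopic history. This phenomenon, first found in quantum systems [1], was established for classical lattices with independent initial variables by Nessi and Reimann [2]. Their theory does not say where the common history leads. In their Hamiltonian example, a chain of rotors, the initial angles are drawn from an arc, so the chain starts out magnetized. It is natural to ask whether the typical trajectory loses this magnetization, and whether the loss is permanent.

In equilibrium, short-range rotors are not magnetized in one or two dimensions [3], and their spatial correlations decay at least as a power law [4]. To apply this to an isolated system, one would have to know that it thermalizes. Convergence to a stationary state has been proved for harmonic crystals [5]. For rotors, the decay of time correlations has been predicted by spin-wave theory [6] and by fluctuating hydrodynamics [7], while rigorous results mainly limit how fast perturbations and energy can spread [8, 9, 10]. The most general decay theorem known to us, due to Ampelogiannis and Doyon [11], concerns stationary states of quantum lattices. It treats averages along almost every ray in space-time, and does not cover the time evolution at a fixed site. We know of no earlier proof that the magnetization of an interacting rotor chain decays.

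Here we give such a proof for short-range couplings, using the two ingredients of Ref. [2], independence and locality, together with one symmetry. Up to time $t$, a rotor is influenced by only about $t$ others. Their mean initial momentum fluctuates by $t^{-1/2}$, and by Galilean invariance this fluctuation turns the rotor through a random angle of order $t^{1/2}$.

Both parts of this idea have precedents. Dephasing by fluctuations of a conserved quantity is familiar from Bose condensates [12]. Fluctuations inside a light cone have been used to bound diffusion constants from below [13, 14]. However, a lower bound on the variance of an angle does not constrain a periodic function of that angle, so we need control of its whole distribution. In two dimensions the random angle is only of order one, and a further argument is needed to accumulate its effect over all time scales.

Section 2 derives the decay estimates from general conditions. Section 3 presents a coupled map lattice showing that some condition on the momentum distribution is needed. It then treats Hamiltonian rotors and examines the sharpness of the rates. Section 4 collects the conclusions and the cases left open.

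## 2 General results

We begin with two standard facts about independent variables and then apply them to the dynamics. The letters $C$ and $a$ denote positive constants that do not depend on time or system size and may change from line to line.

### 2.1 Shifting many independent variables

Let $\xi_1,\dots,\xi_L$ be independent with common density $\rho$. The effect of a shift on one variable is measured by the Hellinger distance $h(c)$, where

$$h(c)^2:=\int\left(\sqrt{\rho(p+c)}-\sqrt{\rho(p)}\right)^2dp .\tag{1}$$

If all $L$ variables are shifted by $c$, the squared Hellinger distance between the joint densities is $2-2(1-h^2/2)^L\le Lh^2$. By the Cauchy–Schwarz inequality, the $L^1$ distance is at most twice the Hellinger distance. Hence every measurable $F$ with $|F|\le1$ satisfies

$$\left|E[F(\xi_1+c,\dots,\xi_L+c)]-E[F(\xi_1,\dots,\xi_L)]\right|\le2\sqrt L\,h(c).\tag{2}$$

The densities of interest to us are those with

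$$h(c)^2/|c|\to0\qquad\text{as }c\to0.\tag{3}$$

This holds if $\sqrt\rho$ has a square integrable weak derivative, since then $h(c)=O(|c|)$. It also holds for every Lipschitz density of bounded support. In that case the integrand of (1), divided by $|c|$, is bounded by the Lipschitz constant. It tends to zero wherever $\rho(p)>0$ or $\rho(p)=\rho'(p)=0$, hence almost everywhere, and dominated convergence applies. For the uniform density on an interval of length $\ell$ one has $h(c)^2=2|c|/\ell$ when $|c|\le\ell$, so (3) just fails.

The second fact concerns centered Gaussian variables of variance $T$. Their mean $Z=L^{-1}\sum_j\xi_j$ is independent of the vector of deviations $(\xi_j-Z)_j$, and

$$E[e^{\mathrm iZt}]=e^{-Tt^2/2L}.\tag{4}$$

### 2.2 Shifts applied to the dynamics of chains

We consider $N$ sites forming a box or a torus in $d$ dimensions. Distances are taken in the maximum norm, so a ball of radius $R$ has at most $(2R+1)^d$ sites. Site $j$ carries $x_j=(q_j,p_j)$, an angle and a real momentum. We write $|x_j-x_j'|$ for the distance between the angles on the circle plus $|p_j-p_j'|$. The dynamics $x(t)=\Phi_t(x(0))$ is deterministic and measurable, in continuous or discrete time. It need not be Hamiltonian.

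Our first condition is *Galilean invariance*. For every real $c$, added to all components,

$$\Phi_t\big(q(0),\,p(0)+c\big)=\big(q(t)+ct,\ p(t)+c\big).\tag{5}$$

For smooth dynamics this gives the sum rule $\sum_l\partial q_j(t)/\partial p_l(0)=t$ for the response functions which Ref. [2] bounds from above.

Our second condition is a *finite speed of propagation*, a quantitative counterpart of the locality condition of Ref. [2]. We require positive constants $v,\lambda,K$, independent of $N$, with the following property. If two initial states agree on the ball of radius $vt$ around $j$, then

$$|x_j(s)-x_j'(s)|\le\epsilon(t):=Ke^{-\lambda t}\qquad\text{for }0\le s\le t.\tag{6}$$

Our third condition is that the initial momenta have the form

$$p_j(0)=\bar p_j+\xi_j ,\tag{7}$$

where the $\xi_j$ are independent, have a common density $\rho$, and are independent of $(q(0),\bar p)$. The joint law of $(q(0),\bar p)$ is arbitrary. The choice $\bar p=0$ with independent angles gives product ensembles of the kind used in Ref. [2]. We speak of *Gaussian noise* when $\rho$ is a centered Gaussian of variance $T>0$.

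Fix $t>0$, a set of sites $\Lambda$ and a trajectory $x(s)$. Let $x^c(s)$ be the trajectory obtained by adding $c$ to the initial momenta in $\Lambda$ only. Suppose that $\Lambda$ contains the ball of radius $vt$ around $j$. On this ball, $x^c(0)$ agrees with the state in which all momenta have been shifted. Thus (5) and (6) give

$$\left|x_j^c(s)-\big(q_j(s)+cs,\ p_j(s)+c\big)\right|\le\epsilon(t),\qquad0\le s\le t.\tag{8}$$

If instead $\Lambda$ is disjoint from the ball of radius $vt$ around $l$, then

$$|x_l^c(s)-x_l(s)|\le\epsilon(t),\qquad0\le s\le t.\tag{9}$$

Both estimates hold for every initial state and every real $c$.

For the rest of this subsection let $d=1$. Consider an observable $A$ depending on the sites of a ball of radius $r$, with $|A|\le1$ and $|A(x)-A(x')|\le\max_j|x_j-x_j'|$, the maximum being over that ball. Let $\Lambda$ be the concentric ball of radius $r+vt$, and take $c=\theta/t$ with $|\theta|\le\pi$. By (8), $A(x^c(t))$ differs from $A(q(t)+\theta,p(t))$ by at most $\epsilon(t)+\pi/t$. Applying (2) to the noise in $\Lambda$, with all other variables held fixed, we obtain

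$$\big|E[A(q(t)+\theta,p(t))]-E[A(q(t),p(t))]\big|\le2\sqrt{2vt+2r+1}\;h(\theta/t)+\frac\pi t+\epsilon(t).\tag{10}$$

Next we turn to the magnetization

$$M(t):=\frac1N\sum_je^{\mathrm iq_j(t)},\tag{11}$$

whose real and imaginary parts are macroscopic observables in the sense of Ref. [2]. Its moments are averages of products

$$\Psi=e^{\pm\mathrm iq_{j_1}(t)}\cdots e^{\pm\mathrm iq_{j_n}(t)}.$$

Suppose that $j_1$ is *isolated*, meaning that its distance from each of $j_2,\dots,j_n$ exceeds $2vt$. Let $\Lambda$ be the ball of radius $vt$ around $j_1$. By (8) and (9), the value of $\Psi$ on the shifted trajectory satisfies

$$|\Psi^c-e^{\pm\mathrm ict}\Psi|\le n\epsilon(t).\tag{12}$$

For general $\rho$ we choose $c=\pi/t$, so that the phase factor is $-1$, and use (2). For Gaussian noise we let $Z$ be the mean of the noise in $\Lambda$, and define $x^\circ(0)$ by subtracting $Z$ from the momenta in $\Lambda$. Then $Z$ is independent of $x^\circ(0)$. We apply (12) to the trajectory $x^\circ$ with $c=Z$, and use (4). In both cases

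$$|E[\Psi]|\le\eta(t)+n\epsilon(t),\qquad\eta(t):=\begin{cases}\sqrt{2vt+1}\;h(\pi/t)&\text{in general},\\[4pt]\exp\left(-\dfrac{Tt^2}{4vt+2}\right)&\text{for Gaussian noise.}\end{cases}\tag{13}$$

Finally, expand $|M(t)|^{2n}$ into $N^{2n}$ products, and link two indices of a product if their sites are within distance $2vt$. If no index is isolated, the resulting graph has at most $n$ connected components. For $4vt+1\le N$, the number of such products is therefore at most $C_nN^n(4vt+1)^n$, where $C_n\geq1$ depends only on $n$. All other products obey (13). Since $|M|\le1$ disposes of the case $4vt+1>N$, we arrive at our first main result.

*Assume (5)–(7) and $d=1$. Then (10) holds, and for all $N$, all $t>0$ and all integers $n\ge1$,*

$$|E[M(t)]|\le\max_j\big|E[e^{\mathrm iq_j(t)}]\big|\le\eta(t)+\epsilon(t),\tag{14}$$

$$E[|M(t)|^{2n}]\le C_n\left(\frac{4vt+1}N\right)^n+\eta(t)+2n\epsilon(t).\tag{15}$$

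*Under condition (3), the right-hand sides of (10) and (14) tend to zero as $t\to\infty$. For Gaussian noise, the decay in (14) is exponential.*

Equation (14) says that the typical trajectory demagnetizes. Equation (15) says that the magnetization of the vast majority of individual states is small at any given time with $1\ll t\ll N$. By (10), the local statistics become rotation invariant.

### 2.3 Stationary ensembles in one and two dimensions

We now take time and trajectories to be continuous. We assume (5)–(7) with Gaussian noise, and also that the ensemble is invariant under the dynamics. The main example is a canonical ensemble at temperature $T$. Fix a site $j$, put $\psi(t)=e^{\mathrm iq_j(t)}$, and consider the autocorrelation

$$\Gamma(t):=E\big[\psi(t)\overline{\psi(0)}\big]=\int e^{\mathrm i\omega t}\,\nu(d\omega).\tag{16}$$

Here $\Gamma(-t)=\overline{\Gamma(t)}$, and $\nu$ is a probability measure by Bochner's theorem. Shifting momenta does not affect $\psi(0)$, so the argument for (13) gives

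$$|\Gamma(t)|\le\exp\left(-\frac{Tt^2}{2(2vt+1)^d}\right)+\epsilon(t).\tag{17}$$

For $d=1$ this is exponential decay. For $d=2$ the bound tends to a positive constant. We will show that in this case $\nu$ nevertheless loses a fixed fraction of its weight each time a smooth frequency window is halved.

Let $d=2$, $\sigma:=\min\{1,\sqrt T/(3v)\}$ and $t_*:=\max\{1/v,1/\lambda\}$. For $t\ge t_*$, the ball $\Lambda$ of radius $vt$ around $j$ has at most $9v^2t^2$ sites. The mean noise in $\Lambda$ thus has variance at least $\sigma^2/t^2$. We can therefore realize $x(0)$ by adding $\sigma Y/t$ to the momenta in $\Lambda$ of a random state $x^\circ(0)$, where $Y$ is a standard Gaussian independent of $x^\circ(0)$. Stationarity and (8) give, for $u,u'\in[0,1]$,

$$\left|e^{\sigma^2(u-u')^2/2}\,\Gamma(tu-tu')-E\big[\psi^\circ(tu)\overline{\psi^\circ(tu')}\big]\right|\le2\sqrt e\,\epsilon(t)\le4\epsilon(t).\tag{18}$$

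The second term on the left is a positive semidefinite kernel.

To exploit this positivity we use Akhiezer's version of the Fejér–Riesz theorem [15]: a nonnegative integrable function whose Fourier transform is supported in $[-1,1]$ equals $|\int_0^1w(u)e^{\mathrm iuy}du|^2$ for some $w\in L^2[0,1]$. Let $f$ be continuous and supported in $[-1,1]$. Suppose that $F(y)=\int f(u)e^{\mathrm iuy}du$ is real and integrable, and that

$$E[F(y+\sigma Y)]\ge0\qquad\text{for all real }y.\tag{19}$$

Factorizing the left-hand side of (19) yields

$$f(u)e^{-\sigma^2u^2/2}=\int w(u+u')\overline{w(u')}\,du',\qquad\|w\|_1^2\le\|w\|_2^2=f(0).$$

For every real $\omega_0$, it follows from (18) that

$$\begin{aligned}\int F\big(t(\omega-\omega_0)\big)\,\nu(d\omega)&=\iint w(u)\overline{w(u')}\,e^{-\mathrm i\omega_0t(u-u')}e^{\sigma^2(u-u')^2/2}\,\Gamma(tu-tu')\,du\,du'\\&\ge-4\epsilon(t)f(0).\end{aligned}\tag{20}$$

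This is more than the positivity of $\nu$, because $F$ itself may take negative values.

As frequency window we choose

$$G(y):=\frac32\int_{-1}^1(1-|u|)^2e^{\mathrm iuy}\,du=\frac{6(y-\sin y)}{y^3}.\tag{21}$$

It satisfies $0\le G\le1$ and $G(y)\le C/(1+y^2)$. Moreover,

$$\Delta(y):=G(y/2)-G(y)=\frac{48}{y^3}\int_0^y\sin^4(z/4)\,dz\ \ge\ \frac{a\,y^2}{(1+y^2)^2}.\tag{22}$$

For $y\ge0$ and $1\le Y\le2$ we have $\sigma(1+y)\le y+\sigma Y\le y+2$. Since $\Delta$ is even and nonnegative, this proves the first of the bounds

$$E[\Delta(y+\sigma Y)]\ge\frac{a\sigma^2}{1+y^2},\qquad E\Big[G\Big(\frac{y+\sigma Y}2\Big)\Big]\le\frac C{1+y^2}.\tag{23}$$

The second follows from $1+y^2\le2(1+z^2)(1+(y+z)^2)$ with $z=\sigma Y$. All constants here are numerical. Hence there is a numerical constant $\kappa\in(0,1/2]$ such that, with $\delta:=\kappa\sigma^2$, the function

$$F(y)=(1-\delta)G(y/2)-G(y)$$

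satisfies (19). The corresponding $f$ has $f(0)=3(1-\delta)-3/2\le3/2$.

Put $P(t):=\int G(t(\omega-\omega_0))\,\nu(d\omega)$. Since $1-\delta\le2^{-\delta}$, Eq. (20) gives

$$P(t)\le2^{-\delta}P(t/2)+6Ke^{-t/t_*},\qquad t\ge t_*.\tag{24}$$

We multiply by $(t/t_*)^\delta$ and iterate until the argument drops below $t_*$, where $P\le1$. Using $\sum_{k\ge0}2^ke^{-2^k}<1$, we find

$$P(t)\le(1+6K)(t_*/t)^\delta$$

for all $t>0$ and all $\omega_0$. On the other hand, integrating over $\omega_0$ gives

$$\int P(t)\,\nu(d\omega_0)=3\int_0^1(1-u)^2|\Gamma(tu)|^2\,du.\tag{25}$$

Replacing $t$ by $2t$ and keeping only $u\le1/2$, we obtain our second main result.

*Assume (5)–(7) for a stationary ensemble with Gaussian noise and continuous trajectories. For $d=1$, the autocorrelation decays exponentially according to (17). For $d=2$, all $N$ and all $t>0$,*

$$\frac1t\int_0^t|\Gamma(s)|^2ds\le3(1+6K)\left(\frac{t_*}t\right)^\delta,\qquad\delta=\kappa\min\Big\{1,\frac T{9v^2}\Big\}.\tag{26}$$

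This is a temporal analogue of the McBryan–Spencer bound [4], whose exponent is also linear in $T$ at low temperature.

## 3 Examples

### 3.1 A coupled map lattice in one dimension

Our first example shows that condition (3) cannot be omitted from the general theory. On a ring, let

$$x_j(t+1)=\big(q_l(t)+p_l(t),\ p_l(t)\big),\tag{27}$$

where $l$ is whichever of $j$ and $j+1$ has the larger momentum at time $t$, with $l=j$ in case of a tie. A common shift of the momenta does not alter these choices, so (5) holds. Condition (6) holds with $v=1$ and no error.

Take all initial variables independent, with angles uniform on $[-1,1]$ and momenta of density $\rho$. For $t<N$ we have $q_j(t)=q_l(0)+tp_l(0)$, where $l$ now carries the largest initial momentum among $j,\dots,j+t$. If $\rho$ satisfies (3), the magnetization decays by (14).

Suppose instead that $\rho$ is uniform on $[0,\ell]$. Then $t(\ell-p_l(0))$ converges in law to an exponential variable of mean $\ell$, and $q_l(0)$ is independent of it. Therefore

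$$\lim_{t\to\infty}\lim_{N\to\infty}|E[M(t)]|=\frac{\sin1}{\sqrt{1+\ell^2}}>0.\tag{28}$$

The sharp edge of the distribution provides a common frequency, which $t$ sites can determine to precision $1/t$.

### 3.2 Systems of coupled rotors

We consider the Hamiltonian

$$H=\sum_j\frac{p_j^2}2-\frac12\sum_{j\ne l}J_{jl}\cos(q_j-q_l),\qquad\sup_j\sum_{l\ne j}|J_{jl}|\,e^{\mu|j-l|}\le J,\tag{29}$$

where $\mu,J>0$ are independent of $N$. The couplings are symmetric and may be disordered and of either sign. The nearest-neighbor chain, which is the limit $\alpha\to\infty$ of the model in Ref. [2], is a special case. The forces depend only on angle differences, so (5) holds.

We verify (6) by a Gronwall argument of the type used in Refs. [8, 9]. Let two initial states agree on a set $\Lambda$, which we may assume is not the whole lattice. Lift the angles to the real line so that they agree initially on $\Lambda$, and put

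$$W_j=e^{\mu\,\mathrm{dist}(j,\Lambda^c)},\qquad U(s)=\max_{j\in\Lambda}W_j|q_j(s)-q_j'(s)|.$$

Consider the difference of the forces on a site $j\in\Lambda$, multiplied by $W_j$. Since $W_j\le e^{\mu|j-l|}W_l$, a site $l\in\Lambda$ contributes at most $2|J_{jl}|e^{\mu|j-l|}U$. A site $l\notin\Lambda$ contributes at most $2|J_{jl}|e^{\mu|j-l|}$, because the sine is bounded. The total is at most $\lambda^2(1+U)$, with $\lambda:=\sqrt{2J}$. Integrating twice and iterating the resulting inequality gives

$$U(s)\le\cosh\lambda s-1,\qquad W_j|p_j(s)-p_j'(s)|\le\lambda\sinh\lambda s.\tag{30}$$

If $\Lambda$ is the ball of radius $vt$ around $j$, then $W_j\ge e^{\mu vt}$. Hence (6) holds with

$$\lambda=\sqrt{2J},\qquad v=2\lambda/\mu,\qquad K=1+\lambda.\tag{31}$$

The same estimate holds if, in one of the two systems, all sites outside $\Lambda$ are removed.

Consequently, (10), (14) and (15) apply to every chain (29) and every ensemble (7). Likewise, (17) and, for $d=2$, (26) apply to the canonical ensemble at every temperature.

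For chains with Gaussian noise we can also exclude brief revivals along single trajectories. Fix $V_0>0$, $b>0$ and $0<\gamma<1$, and let $\mathcal E$ be the event $\sum_jp_j(0)^2\le NV_0^2$. On $\mathcal E$, energy conservation gives $|dM/dt|\le V:=(V_0^2+2J)^{1/2}$. Thus $|M(t)|\ge b$ forces $|M|\ge b/2$ throughout $[t,t+b/(2V)]$. By Markov's inequality, the probability that $\mathcal E$ holds and this happens for some $t\in[t_0,N^\gamma]$ is at most

$$\frac{2V}b\left(\frac2b\right)^{2n}\int_{t_0}^{N^\gamma+b/(2V)}E[|M(t)|^{2n}]\,dt.$$

Inserting (15) with $n(1-\gamma)\ge2$, we find

$$\mathrm{Prob}\Big(\mathcal E\ \text{ and }\sup_{t_0\le t\le N^\gamma}|M(t)|\ge b\Big)\le C\left(e^{-at_0}+N^{-1}\right),\tag{32}$$

with constants independent of $t_0$ and $N$. At bounded energy density, most trajectories therefore lose their magnetization within an $N$-independent time and do not regain it before time $N^\gamma$.

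We now compare with the specific choices of Ref. [2]. For momenta uniform on an interval of length $\ell$, the right-hand side of (14) tends to $\sqrt{4\pi v/\ell}$. This excludes large revivals when $\ell\gg v$, but it does not prove decay.

The couplings used there are $J_{jl}=J_N|j-l|^{-\alpha}$, with $J_N$ chosen so that the largest row sum equals a constant $J>0$. They violate the bound in (29), and some restriction on the range is indeed necessary. For $0\le\alpha<1$ one has $J_{jl}\ge J(1-\alpha)/(2N)$, so that

$$H-\min H\ge\tfrac14NJ(1-\alpha)\big(1-|M|^2\big).$$

At low energy density, $|M(t)|$ then stays close to one forever.

One consequence of Galilean invariance survives for every $\alpha$. For Gaussian noise, taking $\Lambda$ to be the whole chain gives exactly $M(t)=e^{\mathrm iZt}M^\circ(t)$. Hence $|E[M(t)]|^2\le e^{-Tt^2/N}E[|M(t)|^2]$, and

$$N\,\mathrm{Var}[M(t)]\ge Tt^2\,|E[M(t)]|^2.\tag{33}$$

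The simulations of Ref. [2] suggest that the variance of the potential energy density is of order $1/N$ uniformly in time. By (33), the magnetization can share this property, for Gaussian noise, only if its mean decays at least as $1/t$.

### 3.3 Rotors at low temperature

Finally, we examine the sharpness of the rates in the canonical ensemble with nearest-neighbor couplings equal to one. We may take $\mu=1$, which for a chain gives $J=2e$ and $v=4\sqrt e$.

Consider first the middle site $j$ of an open chain. The bond angles $r_l=q_{l+1}-q_l$ are independent, with density proportional to $e^{(\cos r)/T}$. The law of the variables in a ball around $j$ is therefore independent of $N$. By the remark after (31), $\Gamma$ has a limit as $N\to\infty$, which we again call $\Gamma$.

Fix $\tau>0$, put $t=\tau/T$, and let $T\to0$. At the cost of an error $\epsilon(t)\to0$, we keep only the sites within distance $vt$ of $j$. We lift the angles so that $r_l(0)\in(-\pi,\pi]$.

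With probability tending to one, no bond angle reaches $\pm\pi$ before time $t$. To see this, take a smooth periodic function $\chi\ge0$ with $\chi(\pi)=1$ and $\chi=0$ on $[-1,1]$. Then

$$\max_{s\le t}\chi(r_l(s))\le\chi(r_l(0))+\int_0^t|\chi'(r_l)|\,|p_{l+1}-p_l|\,ds.$$

By stationarity, the right-hand side has expectation at most $C(1+t)e^{-a/T}$, with constants independent of $T\le1$. There are only $O(t)$ bonds, which proves the claim.

Write $r=Dq$, where $D$ is the difference operator, and put $\Omega^2=D^{\top}D$ and $z_l=r_l-\sin r_l$. The equations of motion read $\ddot q=-\Omega^2q+D^\top z$, so

$$q(t)-q(0)=\frac{\sin\Omega t}\Omega\,p(0)-\frac{1-\cos\Omega t}{\Omega^2}D^\top r(0)+\int_0^t\frac{\sin\Omega(t-s)}\Omega D^\top z(s)\,ds.\tag{34}$$

Outside the event just excluded, $z_l(s)$ can be computed from the representative of $r_l(s)$ in $(-\pi,\pi]$. For each $s$, the variables so defined are independent and centered, with variance $O(T^3)$. The operator acting on them in (34) has norm at most one, since its product with its transpose is $\sin^2\Omega(t-s)$. The $j$-th component of the integral thus has root mean square $O(tT^{3/2})$, which tends to zero.

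The variables $r_l(0)/\sqrt T$ converge to a standard Gaussian in law and in second moment. They can therefore be coupled, independently for each $l$, to standard Gaussians with mean square error $o(1)$. After this replacement, the $j$-th component of the first two terms in (34) is a centered Gaussian of variance

$$S=T\left[\frac{2(1-\cos\Omega t)}{\Omega^2}\right]_{jj}.\tag{35}$$

The errors of the replacement are independent and centered, so their total mean square is $o(S)$.

For $k\le vt$, the entry $[\Omega^{2k}]_{jj}$ equals that of the infinite chain. The terms with $k>vt$ in the power series of (35) are negligible, because $\|\Omega\|\le2$ and $v>e$. With $\omega_\phi=2\sin(\phi/2)$, the substitution $y=\phi t$ and dominated convergence give

$$S=\frac T{\pi}\int_{-\pi}^\pi\frac{1-\cos\omega_\phi t}{\omega_\phi^2}\,d\phi+o(1)\ \longrightarrow\ \frac\tau\pi\int_{-\infty}^\infty\frac{1-\cos y}{y^2}\,dy=\tau.$$

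Thus $\Gamma(\tau/T)\to e^{-\tau/2}$ for each fixed $\tau$. This perturbative argument does not control arbitrarily late times, but (17) does. For $T\le1$ it provides the integrable majorant $e^{-\tau^2/(4v\tau+2)}+Ke^{-\lambda\tau}$. We conclude that

$$\lim_{T\to0}\int_0^\infty\left|\Gamma(\tau/T)-e^{-\tau/2}\right|d\tau=0,\qquad\lim_{T\to0}\,T\int_0^\infty\Gamma(t)\,dt=2.\tag{36}$$

This establishes, for the nonlinear rotor chain, the exponential autocorrelation predicted by the spin-wave theory of Nelson and Fisher [6], including the integrated relaxation time.

It also shows that the rate $T/(4v)$ in (17) is optimal at low temperature up to a numerical factor. The same is true for (14). Indeed, the canonical ensemble conditioned on $q_j(0)=0$ is of the form (7), and by rotation invariance it has $E[e^{\mathrm iq_j(t)}]=\Gamma(t)$.

In higher dimensions we work on a torus. Let $M_B$ be the average of $e^{\mathrm iq_l}$ over a set $B$ of sites. Its spectral measure has total mass $E[|M_B|^2]$ and second moment $E[|\dot M_B|^2]=T/|B|$. It is bounded above by $\nu$, by translation invariance and the triangle inequality applied to each spectral projection. Chebyshev's inequality then gives

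$$\nu([-1/t,1/t])\ge E[|M_B|^2]-Tt^2/|B|.$$

Since $G(y)\ge1-y^2/20\ge4/5$ for $|y|\le2$, Eq. (25) implies

$$\frac1t\int_0^t|\Gamma(s)|^2ds\ge\frac14\left(E[|M_B|^2]-\frac{Tt^2}{|B|}\right)_+^2.\tag{37}$$

For $d=2$ and small $T$, Fröhlich and Spencer [16] proved that $E[\cos(q_j-q_l)]\ge a(1+|j-l|)^{-\zeta}$ in the thermodynamic limit, where $\zeta\to0$ as $T\to0$. Choose for $B$ a square whose side is a large multiple of $t^{2/(2-\zeta)}$. In that limit, (37) is then at least $a\,t^{-4\zeta/(2-\zeta)}$ for $t\ge1$. The power law in (26) therefore cannot be replaced by a faster type of decay.

For $d\ge3$ and small $T$, $E[|M|^2]$ stays bounded away from zero on large cubic tori of even side [17]. Taking $B$ to be the whole torus shows that $\Gamma$ does not decay in the thermodynamic limit.

## 4 Summary and Conclusions

We have shown that the typical trajectory of a Galilean invariant chain with a finite speed of propagation forgets its initial magnetization, provided that the initial momenta contain independent noise satisfying (3). For Gaussian noise the loss is exponential. This covers Hamiltonian rotor chains with exponentially decaying couplings, at any energy and with arbitrary initial angles.

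In the canonical ensemble, the same mechanism gives a dynamical counterpart of the Mermin–Wagner theorem. The autocorrelation of a rotor decays exponentially in one dimension and, on time average, at least as a power law in two. For the nearest-neighbor ferromagnet at low temperature, both types of decay are optimal, and there is no decay in three or more dimensions.

These results do not amount to full thermalization, since they say nothing about rotation invariant local quantities such as the energy of a bond. For Hamiltonian rotors, we also leave open the decay of the magnetization for box-shaped momentum distributions, for power-law couplings with $\alpha\ge1$, and for two-dimensional ensembles far from equilibrium. Example (27) shows that the first of these requires information on the dynamics beyond symmetry and locality.
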